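\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cv}{\mathrm{CVaR}}
\newcommand{\xx}{\pmb{x}}
\newcommand{\bb}{\pmb{b}}
\newcommand{\xh}{\hat{\pmb{\xi}}}
\newcommand{\DD}{\pmb{\Delta}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Distr}{\textsc{Distr}~\mathcal{P}}

\begin{document}

\title{The exact price of Wasserstein robustness\\ in combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study 0-1 optimization problems whose costs lie in known intervals and are observed through a finite sample. The goal is to minimize the worst Conditional Value at Risk at level $\alpha$ over a Wasserstein ball of order $p$, built on the $q$-norm. For all $\alpha$, $p$ and $q$ we determine the best approximation ratio that can be guaranteed when the deterministic problem is polynomially solvable. For the expected cost, an approximation scheme exists for all such problems if and only if $p\geq q$. For $p=1$ the threshold is $27/23$ for the Euclidean norm and $4/3$ for the maximum norm. The algorithms use the deterministic solver as a black box. The matching lower bounds hold unless P$\,=\,$NP, and under the Small Set Expansion Hypothesis they hold for the minimum cut problem. We also reduce the robust problem to the sample average problem on polynomially many distorted samples. The loss is arbitrarily small if $p\geq q$, and at most $4/3$ otherwise.
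\end{abstract}

\section{Introduction}

A model of uncertainty is most useful in combinatorial optimization when the algorithms for the deterministic problem can still be applied to it. The best known example is due to Bertsimas and Sim~\cite{BS03}. Under budgeted uncertainty, the robust version of any 0-1 problem reduces to $n+1$ deterministic instances, and approximation ratios are preserved. Poss~\cite{P18} obtained approximate reductions of this kind for an axis-parallel ellipsoid intersected with a box. It is natural to ask for such a theorem when the uncertainty is described by data.

A standard data-driven model minimizes the risk under the worst distribution in a Wasserstein ball around the sample~\cite{KE18,GK23}. Wang et al.~\cite{WYSZ19} gave mixed integer formulations of this model for shortest paths. Kim et al.~\cite{KWFH22} showed that, for the expected cost and an unrestricted support, $n+1$ calls to a deterministic solver suffice. Linhares and Swamy~\cite{LS19} designed approximation algorithms for two-stage covering problems. Recent work includes oracle-based methods~\cite{CFS26,VBM26} and heuristics with additive guarantees~\cite{MCW26}.

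Our starting point is the paper of Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ23}. They treat an arbitrary 0-1 problem $\PP$, the Conditional Value at Risk (CVaR) at level $\alpha$, and a ball of order one. They prove strong NP-hardness for $\alpha<1$ and give a $1/\alpha$-approximation for the ball of radius zero. For costs restricted to intervals, they solve the case of the 1-norm with one call to $\PP$ and one CVaR minimization. For other norms they minimize CVaR over a distorted sample, with a ratio that is inversely proportional to the radius. Their results leave open whether a constant ratio is possible for interval costs, and whether the expected cost version is hard at all.

We answer both questions, for every order $p$ of the ball and every $q$-norm. Let
\begin{equation}\label{rho}
\psi(\pi)=\begin{cases}\pi+(1-\pi/\alpha)^{1/p}(1-\pi)^{1-1/q} & \text{if } 0\leq\pi<\alpha,\\ \pi & \text{if } \alpha\leq \pi\leq 1,\end{cases}
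\qquad
\rho(\alpha,p,q)=\frac{1}{\min_{\pi\in[0,1]}\psi(\pi)}.
\end{equation}
The main result is that $\rho(\alpha,p,q)$ is the exact price of Wasserstein robustness. For every $\eta>0$, any $\gamma$-approximation algorithm for $\PP$ yields a $(1+\eta)\gamma\rho(\alpha,p,q)$-approximation algorithm for the robust problem (Theorem~\ref{thmmain}). Conversely, the ratio $\rho(\alpha,p,q)-\eta$ is NP-hard to achieve for one fixed polynomially solvable problem (Theorem~\ref{thmnp}). Under the Small Set Expansion Hypothesis the same is true for \textsc{Minimum $s$-$t$ Cut} (Theorem~\ref{thmcut}). Some values are listed below.
\begin{center}
\begin{tabular}{l|cccc}
 & $p\geq q$ & $p=1,\ q=2$ & $p=2,\ q=\infty$ & $p=1,\ q=\infty$\\ \hline
$\alpha=1$ & $1$ & $27/23$ & $27/23$ & $4/3$\\
$\alpha\leq 1/2$ & $1/\alpha$ & $1/\alpha$ & $1/\alpha$ & $1/\alpha$
\end{tabular}
\end{center}
So the standard ball of order one can make an easy problem hard to approximate even for a risk-neutral decision maker, while the Euclidean ball of order two cannot. We also show that a suitable distortion of the sample gives a guarantee that does not depend on the data. Given an algorithm for the sample average problem, robustness costs a factor of $1+\eta$ if $p\geq q$, and at most $(1+\eta)\cdot 4/3$ in general (Theorem~\ref{thmsaa}).

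Several tools come from earlier work. For $p=q$ we combine Wasserstein duality~\cite{KE18,GK23} with the enumeration of a multiplier, as in~\cite{BS03,P18}. For $p>q$ there is one multiplier per observation, and we guess them by Maurey's sampling argument~\cite{P81}, which was used algorithmically in~\cite{B15}. Hiding a good solution with a list-decodable code is an idea of Dobzinski and Vondr\'ak~\cite{DV12}, and the layered graph in Theorem~\ref{thmcut} is of the type used in~\cite{I03}. The case $p<q$ rests on a new sharp inequality, Lemma~\ref{lemscalar}.

Section~\ref{secform} defines the problem and describes its objective function. Section~\ref{sechard} contains the lower bounds, and Section~\ref{secalg} the algorithms. Two proofs are deferred to Appendix~\ref{app}.

\section{Problem formulation}\label{secform}

The deterministic problem $\PP$ asks for a vector $\xx\in\mathcal{X}\subseteq\{0,1\}^n$ that minimizes $\pmb{\xi}^T\xx$, where $\pmb{\xi}\in\Rset^n_+$. Nothing is assumed about $\mathcal{X}$. The uncertain cost vector lies in the box $\Xi=\{\pmb{\xi}:\pmb{a}\leq\pmb{\xi}\leq\bb\}\subseteq\Rset^n_+$, and a sample $\xh_1,\dots,\xh_N\in\Xi$ is given. We write $[N]=\{1,\dots,N\}$.

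Let $p,q\in[1,\infty]$, with conjugate exponents $p',q'$. The Wasserstein distance between two distributions on $\Xi$ is the minimum of $(\E\|\pmb{\xi}_1-\pmb{\xi}_2\|_q^p)^{1/p}$ over their couplings. For $p=\infty$ the essential supremum is used. Let $\mathbb{B}_\epsilon$ be the set of distributions on $\Xi$ within distance $\epsilon\geq0$ of the empirical distribution. For $\alpha\in(0,1]$, the Conditional Value at Risk~\cite{RU00} of a bounded random variable $Y$ is
\[
\cv^\alpha[Y]=\min_{t\in\Rset}\Big\{t+\frac1\alpha\E[Y-t]_+\Big\}=\max\{\E[ZY]:0\leq Z\leq1/\alpha,\ \E Z=1\}.
\]
We consider the problem
\[
\Distr:\quad \min_{\xx\in\mathcal{X}}F(\xx),\qquad F(\xx)=\sup_{\mathbb{P}\in\mathbb{B}_\epsilon}\cv^\alpha_{\mathbb{P}}[\pmb{\xi}^T\xx].
\]
The sample average problem, which is the case $\epsilon=0$, is denoted by $\cv~\PP$. The parameters $\alpha,p,q$ are fixed rational numbers, except that $p$ and $q$ may be infinite. All other data are part of the input. The model of~\cite{WYSZ19,JKZ23} has $p=1$.

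Some restriction on the shape of $\Xi$ is necessary. If $\Xi$ is an arbitrary polytope and $\epsilon$ is large, then $\Distr$ contains the min-max problem with many scenarios. That problem has no constant ratio even for very simple $\PP$, unless NP has quasi-polynomial algorithms~\cite{KKZ15}.

For a probability vector $w\in\Rset^N_+$ and $y\in\Rset^N$, put $\E_wy=\sum_iw_iy_i$ and $\|y\|_{p,w}=(\E_w|y|^p)^{1/p}$. For $p=\infty$ this norm is the largest $|y_i|$ with $w_i>0$. Let $u$ be the uniform probability vector, and let $\WW$ be the set of probability vectors $w$ with $\alpha w\leq u$. The CVaR of $N$ equally likely values is $\cv(y)=\max_{w\in\WW}\E_wy$. Hence, for $y,y'\geq0$,
\begin{equation}\label{cvprop}
\E_uy\leq\cv(y)\leq\frac1\alpha\E_uy,\qquad \cv(y)\leq\cv(y')+\frac1\alpha\E_u[y-y']_+.
\end{equation}
Set $r=\epsilon\alpha^{-1/p}$ and define
\begin{equation}\label{Fw}
F^p_w(\xx)=\max\Big\{\E_w(\xh_i+\DD_i)^T\xx:\ \pmb{0}\leq\DD_i\leq\bb-\xh_i\ \ (i\in[N]),\ \ \big\|(\|\DD_i\|_q)_{i\in[N]}\big\|_{p,w}\leq r\Big\}.
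\end{equation}
The symbol $F^q_w$ denotes the same maximum with the outer norm $\|\cdot\|_{q,w}$ and the same $r$.

\begin{lem}\label{lemtail}
For each $\xx\in\{0,1\}^n$ we have $F(\xx)=\sup_{w\in\WW}F^p_w(\xx)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Lemma~1 of~\cite{JKZ23} states that some worst distribution consists of $N$ equally likely points. This is true for $\alpha=1$, where $\WW=\{u\}$, but not in general. Take $n=N=p=1$, $\Xi=[0,1]$, $\hat\xi_1=0$, $x=1$ and $\alpha=\epsilon=1/2$. Moving half of the mass to $1$ gives the value $1$, while a single point gives at most $1/2$. We therefore work with the whole ball $\mathbb{B}_\epsilon$.

\begin{prop}\label{proprho}
The function~\eqref{rho} has the following properties.
\begin{enumerate}
\item If $p\geq q$ or $\alpha\leq1/2$, then $\rho(\alpha,p,q)=1/\alpha$.
\item If $\alpha\geq1/2$, then $1/\alpha\leq\rho(\alpha,p,q)\leq\rho(\alpha,1,\infty)=4\alpha/(4\alpha-1)$.
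\item If $\theta=1/p-1/q>0$, then $\rho(1,p,q)=\big(1-\theta(1+\theta)^{-1-1/\theta}\big)^{-1}>1$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $\psi(\alpha)=\alpha$, we always have $\rho\geq1/\alpha$. Let $\pi<\alpha$. If $p\geq q$, then $1-\pi\geq1-\pi/\alpha$ gives $\psi(\pi)\geq\pi+1-\pi/\alpha\geq\alpha$. For arbitrary $p,q$ we have $\psi(\pi)\geq1-\pi/\alpha+\pi^2/\alpha$, with equality for $p=1$, $q=\infty$. On $[0,\alpha]$ this quadratic is minimal at $\pi=\min\{\alpha,1/2\}$. This proves the first two claims. For $\alpha=1$ we get $\psi(1-s)=1-s+s^{1+\theta}$, which is minimal at $s=(1+\theta)^{-1/\theta}$.
\end{proof}

\section{Complexity of the problem}\label{sechard}

Both tight lower bounds use the same sample. It favors solutions that spread their elements over many classes, although all classes have the same average cost.

Fix $\eta>0$ and write $\rho=\rho(\alpha,p,q)$. The function $\psi$ is right-continuous, so it comes arbitrarily close to its minimum at dyadic points. We can thus fix $\pi\in[0,1]$ and a power of two $K\geq2$ such that $\pi K$ is an integer and, with $\delta=1/K$,
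\begin{equation}\label{gap}
\frac{1-\delta}{(1+\delta)^2\psi(\pi)+\delta}>\rho-\eta.
\end{equation}
Suppose that the elements are partitioned into classes $C_0,C_1,\dots,C_K$, and let $m$ be a positive integer. The costs in $C_0$ are certain, so $a_j=b_j$ for $j\in C_0$. The other costs lie in $[0,1]$. Let $N=K$. For $j\in C_l$ with $l\geq1$, set $\hat\xi_{ij}=1$ if $(i-l)\bmod K<\pi K$, and $\hat\xi_{ij}=0$ otherwise. If $\pi\geq\alpha$, let $\epsilon=0$. Otherwise choose a rational $\epsilon$ such that
\[
r_0\leq r\leq(1+\delta)r_0,\qquad r_0=(1-\pi/\alpha)^{1/p}m^{1/q}.
\]
Let $n_l(\xx)$ be the number of elements of $C_l$ chosen by $\xx$, and let $c_0(\xx)$ be the cost of the elements chosen in $C_0$.

\begin{lem}\label{lemgadget}
The following statements hold.
\begin{enumerate}
\item If $c_0(\xx)\leq\delta m$ and $n_l(\xx)\leq(1+\delta)m/K$ for all $l\in[K]$, then $F(\xx)\leq((1+\delta)^2\psi(\pi)+\delta)m$.
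\item If $c_0(\xx)\geq m$ or $n_l(\xx)\geq(1-\delta)m$ for some $l\in[K]$, then $F(\xx)\geq(1-\delta)m$.
\end{enumerate}
\end{lem}
\begin{proof}
In the first case $\xh_i^T\xx\leq\delta m+(1+\delta)\pi m$ for each $i$. At most $(1+\delta)(1-\pi)m$ chosen elements are below their upper bounds under $\xh_i$. By H\"older's inequality, every feasible point of~\eqref{Fw} satisfies
\[
\E_w\DD_i^T\xx\leq\big((1+\delta)(1-\pi)m\big)^{1-1/q}\,\E_w\|\DD_i\|_q\leq(1+\delta)^2(\psi(\pi)-\pi)m.
\]
Lemma~\ref{lemtail} now gives the first statement.

For the second one, note that $F(\xx)\geq c_0(\xx)$. Suppose that $n_l(\xx)\geq(1-\delta)m$, and take a set $J\subseteq C_l$ of chosen elements with $(1-\delta)m\leq|J|\leq m$. Some $w\in\WW$ gives total weight $\min\{1,\pi/\alpha\}$ to the $\pi K$ observations in which the class $C_l$ has cost $1$. If $\pi\geq\alpha$, this already gives $F(\xx)\geq|J|$. Otherwise raise the costs in $J$ to $1$ in the remaining observations. The norm in~\eqref{Fw} equals $(1-\pi/\alpha)^{1/p}|J|^{1/q}\leq r$, so again $F(\xx)\geq|J|$.
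\end{proof}

We now define a problem $\PP^*$ in which a well-spread solution is hard to find. An instance consists of a Boolean formula with $k\geq1$ variables, a power of two $K\geq2$ written in unary, and nonnegative costs. Let $\mathbb{F}$ be the field whose order $Q$ is the smallest power of two with $Q\geq16kK^{12}$. Put $d=(K+1)/K^2$ and fix a set $Z\subseteq\mathbb{F}$ of size $dQ$. An assignment $z\in\{0,1\}^k$ is encoded by the polynomial $P_z(y)=\sum_{i=1}^kz_iy^{i-1}$ over $\mathbb{F}$. The elements form the classes $C_l=\{l\}\times\mathbb{F}^3$, $l\in[K]$, each of size $m=Q^3$. There are two types of feasible solutions:
\begin{itemize}
\item[(A)] all subsets of a single class that have exactly $(1-1/K)m$ elements;
\item[(B)] the sets $X_z=[K]\times\{(y,y_1,y_2): y_1P_z(y)+y_2\in Z\}$, where $z$ satisfies the formula.
\end{itemize}
Each $X_z$ contains exactly $dm=(1+1/K)m/K$ elements of every class.

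\begin{lem}\label{lemcode}
The problem $\PP^*$ can be solved in polynomial time.
\end{lem}
\begin{proof}
We use the list-decoding algorithm of Guruswami and Sudan~\cite{GS99}. Given a set $\Pi\subseteq\mathbb{F}^2$, it lists all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|\Pi|}$ points of $\Pi$. Its running time is polynomial in $Q$.

Let $c$ be the cost function. The least cost $V$ of a solution of type (A) is found by sorting, and we may assume that $V>0$. It suffices to list all $z$ with $c(X_z)<V$. Put $t=KV/m$ and $c'=\min\{c,t\}$. Then $c'(C_l)\geq V$ for each $l$. Indeed, either $m/K$ elements of $C_l$ have truncated cost $t$, or $c'=c$ on a solution of type (A) contained in $C_l$. Hence the function
\[
g(y,y_1,y_2)=\frac{1}{Kt}\sum_{l\in[K]}c'(l,y,y_1,y_2)
\]
takes values in $[0,1]$ and has mean at least $1/K$ on $\mathbb{F}^3$. For $y,\sigma\in\mathbb{F}$ define
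\[
A(y,\sigma)=\E_{y_1,y_2}\big[g(y,y_1,y_2)\,(d-\mathbf{1}[y_1\sigma+y_2\in Z])\big],
\]
where the expectation is uniform. Let $\Pi$ be the set of pairs with $A(y,\sigma)\geq1/(2K^3)$.

For $\sigma\neq\sigma'$ the pair $(y_1\sigma+y_2,\,y_1\sigma'+y_2)$ is uniform on $\mathbb{F}^2$. So the functions $d-\mathbf{1}[y_1\sigma+y_2\in Z]$, $\sigma\in\mathbb{F}$, are orthogonal, and their norms are at most $1$. Bessel's inequality gives $\sum_\sigma A(y,\sigma)^2\leq1$ for each $y$. Thus $|\Pi|\leq4K^6Q$.

Suppose that $c(X_z)<V$. Since $c'(X_z)=K^2V\,\E\big[g\cdot\mathbf{1}[y_1P_z(y)+y_2\in Z]\big]$, the last expectation is less than $1/K^2$. Therefore
\[
\E_yA(y,P_z(y))>d/K-1/K^2=1/K^3.
\]
As $A\leq1$, the graph of $P_z$ contains more than $Q/(2K^3)$ points of $\Pi$. By the choice of $Q$ we have $Q/(2K^3)\geq\sqrt{k|\Pi|}$, so $P_z$ is listed. It remains to keep the listed polynomials that encode satisfying assignments and to compare the costs.
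\end{proof}

\begin{thm}\label{thmnp}
For all $\alpha,p,q$ and $\eta>0$, it is NP-hard to approximate $\textsc{Distr}~\PP^*$ within $\rho(\alpha,p,q)-\eta$. This holds even if $\Xi=[0,1]^n$ and the sample consists of a constant number of 0-1 vectors.
\end{thm}
\begin{proof}
Given a formula, form the instance of $\PP^*$ with $K$ from~\eqref{gap}, and use the sample above with $C_0=\emptyset$. Solutions of type (B) satisfy the first condition of Lemma~\ref{lemgadget}, and solutions of type (A) satisfy the second. By~\eqref{gap}, a $(\rho-\eta)$-approximate solution is of type (B) if and only if the formula is satisfiable.
\end{proof}

The problem $\PP^*$ is artificial. We next obtain the same bound for a classical network problem, under the Small Set Expansion Hypothesis (SSEH) of~\cite{RS10}. Consider a graph on a vertex set $V$ with symmetric weights $H(v,v')$, whose sum over all ordered pairs is $1$. For $S\subseteq V$ let $\mu(S)=H(S,V)$ and $\partial(S)=H(S,V\setminus S)$. We use the following result of Raghavendra, Steurer and Tulsiani~\cite[Theorem~3.5; see also Remark~3.4]{RST12}. Under SSEH, for every $K\geq2$ there is $c>0$ such that, for all sufficiently small $\zeta>0$, it is NP-hard to distinguish between the following cases:
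\begin{itemize}
\item[(Yes)] $V$ has a partition $S_1,\dots,S_K$ with $\mu(S_l)=1/K$ and $\partial(S_l)\leq2\zeta/K$ for all $l$;
\item[(No)] $\partial(S)\geq c\sqrt\zeta$ whenever $1/(2K)\leq\mu(S)\leq1-1/(2K)$.
\end{itemize}
In~\cite{RST12} the second case is stated as a comparison with a Gaussian half-line of measure $\mu(S)$, at correlation $1-\zeta/2$, up to an arbitrarily small additive error. In the given range of $\mu(S)$ the Gaussian bound is of order $\sqrt\zeta$.

\begin{thm}\label{thmcut}
Assume SSEH. For all $\alpha,p,q$ and $\eta>0$, it is NP-hard to approximate \textsc{Distr Minimum $s$-$t$ Cut} within $\rho(\alpha,p,q)-\eta$, even for a sample of constant size.
\end{thm}
\begin{proof}
Take $K$ and $\delta=1/K$ from~\eqref{gap}. We may assume that $c$ and $\sqrt\zeta$ are rational and that $2K\sqrt\zeta/c\leq\delta$. Put $m=K^2|V|$ and $M=m/(c\sqrt\zeta)$. Create nodes $(v,l)$ for $v\in V$ and $l=0,\dots,K$. Merge all nodes of level $0$ into $s$, and all nodes of level $K$ into $t$. For $l\in[K]$, the class $C_l$ contains $\lceil\mu(v)m\rceil$ parallel edges between $(v,l-1)$ and $(v,l)$, for each $v$. The class $C_0$ contains an edge of certain cost $MH(v,v')$ between $(v,l)$ and $(v',l)$, for each pair $\{v,v'\}$ and each $l\in[K-1]$. An $s$-$t$ cut is described by the sets $U_l=\{v:(v,l)\text{ is on the side of }s\}$, where $U_0=V$ and $U_K=\emptyset$.

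In the Yes case take $U_l=S_{l+1}\cup\dots\cup S_K$. Then $n_l\leq m/K+|V|=(1+\delta)m/K$ and $c_0\leq2KM\zeta\leq\delta m$. So this cut satisfies the first condition of Lemma~\ref{lemgadget}.

In the No case consider any cut. If $\delta/2\leq\mu(U_l)\leq1-\delta/2$ for some $l$, then $c_0\geq Mc\sqrt\zeta=m$. Otherwise there is an $l$ with $\mu(U_{l-1})>1-\delta/2$ and $\mu(U_l)<\delta/2$, and then $n_l\geq(1-\delta)m$. So every cut satisfies the second condition of Lemma~\ref{lemgadget}.

By~\eqref{gap}, a $(\rho-\eta)$-approximate cut violates the second condition exactly in the Yes case. This condition is easy to check.
\end{proof}

For $\alpha=1$ and $p\geq q$ these theorems give no bound. The next result shows that the expected cost version is nevertheless hard whenever $p\neq q$. In \textsc{Representatives Selection} the elements are partitioned into $\ell$ groups, and one element must be chosen from each group. It is a special case of \textsc{Shortest Path} and of \textsc{Minimum Spanning Tree} (see~\cite{JKZ23}).

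\begin{prop}\label{propfptas}
Let $\alpha=1$ and $p\neq q$. Then \textsc{Distr Representatives Selection} is strongly NP-hard, and it has no fully polynomial approximation scheme unless P$\,=\,$NP.
\end{prop}
\begin{proof}
Let $\Xi=[0,1]^n$ and $\epsilon=1/N$. Each element $j$ receives a two-element set $A_j\subseteq[N]$. We put $\hat\xi_{ij}=0$ for $i\in A_j$, and $\hat\xi_{ij}=1$ otherwise. Let $m_i$ be the number of chosen elements $j$ with $i\in A_j$. The norm constraint in~\eqref{Fw} implies $\|\DD_i\|_q\leq1$, so the upper bounds do not restrict the costs that are equal to $0$. By the duality of norms, with the convention $0^0=0$,
\[
F(\xx)=\ell-2\ell/N+\epsilon\,\big\|(m_i^{1/q'})_{i\in[N]}\big\|_{p',u}.
\]
For $p>1$ put $\nu=p'/q'$.

If $p<q$, we reduce from \textsc{3-Dimensional Matching} on three sets of size $\ell$. The elements are the triples, grouped by their first coordinate. The set $A_j$ consists of the other two coordinates, and $N=2\ell$. The norm above equals $1$ for a perfect matching. Otherwise some $m_i\geq2$. Then the norm is at least $2^{1/q'}$ if $p=1$. If $p>1$, then $\nu>1$ and $\sum_im_i^\nu\geq N+2^\nu-2$.

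If $p>q$, then $0\leq\nu<1$, and we reduce from \textsc{Multicolored Clique} with $k\geq3$ colors. The observations correspond to the vertices. The elements are the edges, grouped by their pairs of colors, and $A_j$ is the set of endpoints of $j$. Within each color the numbers $m_i$ sum to $k-1$. If only one of them is positive, the color contributes $(k-1)^\nu$ to $\sum_im_i^\nu$. Otherwise, by concavity, it contributes at least $1+(k-2)^\nu\geq(k-1)^\nu+2-2^\nu$. The first alternative holds for all colors exactly when the chosen edges form a clique.

In both reductions the numbers are polynomially bounded and the relative gap is at least an inverse polynomial.
\end{proof}

\section{Solving the robust problem}\label{secalg}

A \emph{distorted sample} is a sequence $S=(\kappa_i,\pmb{c}_i)_{i\in[N]}$ of offsets $\kappa_i\geq0$ and cost vectors $\pmb{c}_i\in\Rset^n_+$. Its value is
\[
V_S(\xx)=\cv\big((\kappa_i+\pmb{c}_i^T\xx)_{i\in[N]}\big).
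\]
Minimizing $V_S$ over $\mathcal{X}$ will be called $\cv~\PP$ \emph{with offsets}. Equal offsets can be dropped. Unequal offsets can be treated as the costs of one more element that belongs to every solution. For paths, trees, assignments and cuts this gives an instance of $\cv~\PP$ again.

A list $\mathcal{L}$ of distorted samples is an \emph{$\eta$-envelope} of a function $G$ if
\[
G(\xx)\leq\min_{S\in\mathcal{L}}V_S(\xx)\leq(1+\eta)G(\xx)\qquad\text{for all }\xx\in\{0,1\}^n.
\]
The envelopes constructed below do not depend on $\mathcal{X}$. For $r=0$ the sample itself is an envelope of $F$, so we assume that $r>0$.

\subsection{The case $p\geq q$}\label{secge}

\begin{thm}\label{thmenv}
Let $p\geq q$. For every fixed $\eta>0$, an $\eta$-envelope of $F$ can be computed in polynomial time. If $p=q$, then the offsets within each sample are equal, and the time is also polynomial in $1/\eta$.
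\end{thm}

If $p=q=\infty$, then by Lemma~\ref{lemtail} the single sample $\pmb{c}_i=\min\{\bb,\xh_i+r\pmb{1}\}$ with zero offsets represents $F$ exactly. Let $q<\infty$ from now on. For $z\geq0$ define vectors $\pmb{g}_i(z)$ and $\pmb{h}(z)$ by
\[
g_{ij}(z)=\max_{0\leq d\leq b_j-\hat\xi_{ij}}\{d-z(d/r)^q\},\qquad h_j(z)=\max_{0\leq d\leq b_j}\{d-z(d/r)^q\}.
\]
These functions are nonincreasing in $z$, and
\begin{equation}\label{gh}
\pmb{0}\leq\pmb{g}_i(z)\leq\pmb{h}(z)\leq\xh_i+\pmb{g}_i(z).
\end{equation}
To see the last inequality, replace $d\in[0,b_j]$ by $\min\{d,b_j-\hat\xi_{ij}\}$, which is smaller by at most $\hat\xi_{ij}$.

Let $\beta=q/p\in[0,1]$. For $\lambda,o\geq0$ put
\[
z(\lambda,o)=\Big(\frac\lambda\beta\Big)^{\beta}\Big(\frac{o}{1-\beta}\Big)^{1-\beta},\qquad
H_i(\lambda,o)=\lambda+o+\big(\xh_i+\pmb{g}_i(z(\lambda,o))\big)^T\xx.
\]
Here $z(\lambda,o)=o$ if $\beta=0$, and $z(\lambda,o)=\lambda$ if $\beta=1$. The function $z$ is concave and nondecreasing. Any choice of $\lambda,o_1,\dots,o_N\geq0$ defines a distorted sample with offsets $\lambda+o_i$ and costs $\xh_i+\pmb{g}_i(z(\lambda,o_i))$. The next lemma shows that each of these samples bounds $F$ from above.

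\begin{lem}\label{lemdual}
For each $\xx\in\{0,1\}^n$,
\[
F(\xx)=\min_{\lambda,o_1,\dots,o_N\geq0}\cv\big((H_i(\lambda,o_i))_{i\in[N]}\big).
\]
\end{lem}
\begin{proof}
Fix $w\in\WW$ and write $t_i=(\|\DD_i\|_q/r)^q$. The norm constraint in~\eqref{Fw} reads $\|t\|_{1/\beta,w}\leq1$. H\"older's inequality and the weighted inequality of arithmetic and geometric means give
\[
\E_w[z(\lambda,o_i)t_i]\leq(\lambda+\E_wo_i)\,\|t\|_{1/\beta,w}.
\]
For $\|t\|_{1/\beta,w}>0$ equality is attained with $\lambda=\beta$ and $\E_wo_i=1-\beta$. Indeed, take $o_i$ proportional to $t_i^{1/\beta}$ if $\beta>0$. If $\beta=0$, concentrate $o$ on a largest $t_i$ with $w_i>0$. By homogeneity, the infimum over $(\lambda,o)$ of
\[
\Lambda(\DD;\lambda,o)=\E_w\big[(\xh_i+\DD_i)^T\xx+\lambda+o_i-z(\lambda,o_i)t_i\big]
\]
equals the objective of~\eqref{Fw} if the norm constraint holds, and $-\infty$ otherwise.

The function $\Lambda$ is continuous, concave in $\DD$ and convex in $(\lambda,o)$. Its maximum over the box $\pmb{0}\leq\DD_i\leq\bb-\xh_i$ separates over $i$ and $j$, and it equals $\E_wH_i(\lambda,o_i)$. The minimax theorem~\cite{S58} yields $F^p_w(\xx)=\inf_{\lambda,o}\E_wH_i(\lambda,o_i)$. The last expectation is convex in $(\lambda,o)$ and linear in $w$. A second application of the minimax theorem, over the compact set $\WW$, and Lemma~\ref{lemtail} give the formula. The minimum is attained because the minimized function is continuous and at least $\lambda+\E_uo_i$.
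\end{proof}

For $p>q$ there are too many vectors $(o_1,\dots,o_N)$ to enumerate. We show that a nearly optimal one is determined by a constant number of elements of $\xx$.

\begin{proof}[Proof of Theorem~\ref{thmenv}]
All samples in the list will be of the form described before Lemma~\ref{lemdual}. So we only need to ensure that for each $\xx$ one of them has value at most $(1+\eta)F(\xx)$.

We include the sample with $\lambda=0$ and $o=0$. Its value is $\bb^T\xx$, which settles the case $\bb^T\xx=0$. Fix $\xx$ with $\bb^T\xx>0$. Raising one chosen coordinate in all observations shows that $f_{\min}\leq F(\xx)\leq\pmb{1}^T\bb$, where $f_{\min}$ is the smallest of $r$ and the positive $b_j$. We can thus enumerate polynomially many powers of two and assume that we know $f$ with $F(\xx)\leq f\leq2F(\xx)$.

Let $\delta=1/\lceil16/(\alpha\eta)\rceil$, where we may assume that $\eta\leq1$. Take a minimizer in Lemma~\ref{lemdual} and round its components up to multiples of $\delta f$. Denote the result by $\lambda,o_1^\circ,\dots,o_N^\circ$, and let $H_i^\circ=H_i(\lambda,o_i^\circ)$. Since $\pmb{g}_i$ is nonincreasing,
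\begin{equation}\label{round}
\E_uH^\circ\leq\cv(H^\circ)\leq F(\xx)+2\delta f\leq2f.
\end{equation}
In particular $\lambda\leq2f$, so $\lambda$ takes one of $O(1/\delta)$ values. If $p=q$, then the minimizer has $o=0$, and the proof is complete. Let $p>q$.

\emph{Step 1: few values of $o$ suffice.} Put
\[
\Gamma_i(o)=\pmb{g}_i(z(\lambda,o))^T\xx,\qquad B(o)=o+\pmb{h}(z(\lambda,o))^T\xx.
\]
By~\eqref{gh}, for all $i$ and $o$,
\begin{equation}\label{sandwich}
o+\Gamma_i(o)\leq B(o)\leq H_i(\lambda,o).
\end{equation}
Let $\mathcal{O}$ be the set of nonnegative multiples $o$ of $\delta f$ with $B(o)\leq2f/\delta$. It has at most $L=2/\delta^2+1$ members. By~\eqref{round}, \eqref{sandwich} and Markov's inequality, $o_i^\circ\in\mathcal{O}$ for all but at most $\delta N$ indices $i$. Moreover, some index has $H_i^\circ\leq2f$, so there is $\bar o\in\mathcal{O}$ with $B(\bar o)\leq2f$. For every $i$, inequality~\eqref{sandwich} gives $H_i(\lambda,\bar o)\leq\lambda+\xh_i^T\xx+2f\leq H_i^\circ+2f$. Hence the numbers $M_i=\min_{o\in\mathcal{O}}H_i(\lambda,o)$ satisfy
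\begin{equation}\label{step1}
\E_u[M-H^\circ]_+\leq2\delta f.
\end{equation}

\emph{Step 2: estimating $\Gamma$.} Fix $o\in\mathcal{O}$ and write $z=z(\lambda,o)$. For $j\in[n]$ with $h_j(z)>0$ let
\[
v_j=\frac{2f}{\delta}\Big(\frac{g_{ij}(z)}{h_j(z)}\Big)_{i\in[N]}\in[0,2f/\delta]^N.
\]
Let $v_j=0$ for the other $j$, and let $v_0=0$. These vectors do not depend on $\xx$. We have
\[
\Gamma(o)=\sum_{j\in[n]}\frac{\delta x_jh_j(z)}{2f}\,v_j,
\]
and the coefficients sum to at most $1$ because $o\in\mathcal{O}$. So $\Gamma(o)$ is a convex combination of $v_0,\dots,v_n$. Draw $k=L^2/\delta^4$ of these vectors independently according to this combination, and let $\tilde\Gamma(o)$ be their average. Each coordinate of $\tilde\Gamma(o)$ is unbiased and has standard deviation at most $2f/(\delta\sqrt k)=2\delta f/L$. Therefore some $k$-tuple of indices gives $\E_u|\tilde\Gamma(o)-\Gamma(o)|\leq2\delta f/L$. Fix such a tuple for each $o\in\mathcal{O}$. The total errors $e_i=\sum_{o\in\mathcal{O}}|\tilde\Gamma_i(o)-\Gamma_i(o)|$ then satisfy $\E_ue\leq2\delta f$.

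\emph{Step 3: the sample.} Let $o_i$ minimize $o+\tilde\Gamma_i(o)$ over $o\in\mathcal{O}$. Then $H_i(\lambda,o_i)\leq M_i+2e_i$. Together with~\eqref{step1} this gives $\E_u[H_i(\lambda,o_i)-H_i^\circ]_+\leq6\delta f$. By~\eqref{cvprop} and~\eqref{round},
\[
\cv\big((H_i(\lambda,o_i))_{i\in[N]}\big)\leq F(\xx)+2\delta f+6\delta f/\alpha\leq(1+16\delta/\alpha)F(\xx)\leq(1+\eta)F(\xx).
\]
This sample is determined by $f$, $\lambda$, the set $\mathcal{O}$ and the tuples, without any further knowledge of $\xx$. For given $f$ and $\lambda$ there are at most $2^L(n+1)^{kL}$ possibilities, and we put all of them in the list.
\end{proof}

The quantities above have closed forms that involve roots. They can be evaluated with polynomially many bits, with the costs rounded up. Since every nonzero value of $F$ is at least $f_{\min}$, the rounding error can be absorbed in $\eta$.

\subsection{The case $p<q$}\label{seclt}

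For $p<q$ we compare the ball of order $p$ with a ball of order $q$, to which Theorem~\ref{thmenv} applies. The comparison is made one coordinate at a time.

\begin{lem}\label{lemscalar}
Let $1\leq p<q\leq\infty$ and $\alpha\in(0,1]$. Let $v,w$ be probability vectors with $\alpha w\leq v$. Let $b\geq0$, and let $\xi,D\in\Rset^N_+$ satisfy $\xi_i+D_i\leq b$ for all $i$. Then there is $D'\in\Rset^N_+$ with $\xi_i+D_i'\leq b$ for all $i$ such that
\[
\|D'\|_{q,v}\leq\|D\|_{p,w},\qquad \E_w(\xi+D)\leq\rho(\alpha,p,q)\,\E_v(\xi+D').
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{prop}\label{propcomp}
Let $p<q$ and $G=\sup_{w\in\WW}F^q_w$. Then, on $\{0,1\}^n$,
\[
G\leq F\leq\rho(1,p,q)\,G\qquad\text{and}\qquad F^q_u\leq F\leq\rho(\alpha,p,q)\,F^q_u.
\]
\end{prop}
\begin{proof}
Since $\|\cdot\|_{p,w}\leq\|\cdot\|_{q,w}$, we have $F^q_w\leq F^p_w$. With Lemma~\ref{lemtail} and $u\in\WW$, this proves both lower bounds.

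Let $w\in\WW$, and let $\DD$ attain $F^p_w(\xx)$. Apply Lemma~\ref{lemscalar} with $v=u$ to each column $\Delta_{\cdot j}=(\Delta_{ij})_{i\in[N]}$, and let $\DD'$ consist of the resulting columns. Then
\[
\big\|(\|\DD_i'\|_q)_i\big\|_{q,v}=\big\|(\|\Delta'_{\cdot j}\|_{q,v})_j\big\|_q\leq\big\|(\|\Delta_{\cdot j}\|_{p,w})_j\big\|_q\leq\big\|(\|\DD_i\|_q)_i\big\|_{p,w}\leq r.
\]
The second inequality is the triangle inequality in the $(q/p)$-norm, applied to $\sum_iw_i(\Delta_{ij}^p)_{j\in[n]}$. So $\DD'$ is feasible for $F^q_v(\xx)$. Summing the guarantee of Lemma~\ref{lemscalar} over the $j$ with $x_j=1$ gives $F^p_w(\xx)\leq\rho(\alpha,p,q)F^q_u(\xx)$. The same argument with $v=w$, and with $1$ in place of $\alpha$, gives $F^p_w(\xx)\leq\rho(1,p,q)F^q_w(\xx)$. It remains to take the supremum over $w$.
\end{proof}

By Lemma~\ref{lemtail}, $G$ is the objective of $\Distr$ for the risk level $\alpha$, the order $q$ and the radius $r\alpha^{1/q}$. Similarly, $F^q_u$ is the objective for the risk level $1$, the order $q$ and the radius $r$.

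\subsection{Approximation algorithms}

We first assume that an algorithm for the sample average problem is available.

\begin{thm}\label{thmsaa}
Suppose that $\cv~\PP$, with offsets if $p>q$, is approximable within $\gamma$. Then, for every $\eta>0$, $\Distr$ is approximable within $(1+\eta)\gamma\rho(1,p,q)$. The factor $\rho(1,p,q)$ equals $1$ for $p\geq q$ and never exceeds $4/3$. For $p\leq q$ the running time is also polynomial in $1/\eta$.
\end{thm}
\begin{proof}
Let $G=F$ if $p\geq q$, and let $G$ be as in Proposition~\ref{propcomp} otherwise. In both cases $G\leq F\leq\rho(1,p,q)G$, and Theorem~\ref{thmenv} provides an $\eta$-envelope $\mathcal{L}$ of $G$. For each $S\in\mathcal{L}$ compute a $\gamma$-approximate minimizer $\xx_S\in\mathcal{X}$ of $V_S$. Return the solution $\xx'$ with the least value $V_S(\xx_S)$. If $\xx^*$ is optimal for $\Distr$, then
\[
G(\xx')\leq\min_{S\in\mathcal{L}}V_S(\xx_S)\leq\gamma\min_{S\in\mathcal{L}}V_S(\xx^*)\leq(1+\eta)\gamma G(\xx^*)\leq(1+\eta)\gamma F(\xx^*).
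\]
The values of $\rho(1,p,q)$ follow from Proposition~\ref{proprho}.
\end{proof}

For $\alpha=1$ the problem $\cv~\PP$ is just $\PP$ with average costs. Theorem~\ref{thmnp} therefore shows that $\rho(1,p,q)$ cannot be replaced by a smaller constant that is valid for all $\alpha$. We now turn to the main result, in which only a deterministic algorithm is available.

\begin{thm}\label{thmmain}
If $\PP$ is approximable within $\gamma$, then, for every $\eta>0$, $\Distr$ is approximable within $(1+\eta)\gamma\rho(\alpha,p,q)$. For $p\leq q$ the running time is also polynomial in $1/\eta$.
\end{thm}
\begin{proof}
Let $p\geq q$. By~\eqref{cvprop}, a $\gamma$-approximate solution for the average of the vectors $\pmb{c}_i$ is a $\gamma/\alpha$-approximate minimizer of $V_S$, as in~\cite[Proposition~2]{JKZ23}. Theorem~\ref{thmsaa} gives the ratio $(1+\eta)\gamma/\alpha$, and $\rho(\alpha,p,q)=1/\alpha$.

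Let $p<q$. The previous case, with risk level $1$ and order $q$, gives a $(1+\eta)\gamma$-approximate minimizer of $F^q_u$. The second pair of inequalities in Proposition~\ref{propcomp} completes the proof.
\end{proof}

For $p=1$ and $q=\infty$, which is the setting of the experiments in~\cite{JKZ23}, the envelope has one member. Each observed cost $\hat\xi_{ij}$ is replaced by $\min\{b_j,\hat\xi_{ij}+\epsilon/\alpha\}$. Minimizing CVaR over this sample gives a $4/3$-approximation for every $\alpha$ and $\epsilon$. Minimizing its average cost takes one call to $\PP$ and attains the optimal ratio $\rho(\alpha,1,\infty)$.

For the expected cost, Theorems~\ref{thmnp} and~\ref{thmmain} and Propositions~\ref{proprho} and~\ref{propfptas} give the following classification.

\begin{cor}
Let $\alpha=1$ and assume that P$\,\neq\,$NP. The problem $\Distr$ has a polynomial time approximation scheme for every polynomially solvable $\PP$ if and only if $p\geq q$. It has a fully polynomial one for every such $\PP$ if and only if $p=q$.
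\end{cor}

\section{Conclusions}

We have determined how much accuracy is lost when a 0-1 problem with interval costs is replaced by its Wasserstein robust version. Over the class of all polynomially solvable problems the loss is exactly $\rho(\alpha,p,q)$. When $p\geq q$, the whole loss is due to risk aversion, and the Wasserstein ball adds an arbitrarily small amount. When $p<q$, the ball itself can cause a constant loss, which is at most $4/3$.

Some questions remain. The tight bound for minimum cuts is conditional on SSEH, and we do not know a classical problem for which we can prove it from P$\,\neq\,$NP alone when $\alpha=1$ and $p<q$. We have shown that the factor in Theorem~\ref{thmsaa} is optimal for $\alpha=1$, but it may be smaller for a fixed $\alpha<1$. The scheme for $p>q$ has a very large exponent, and a practical version would be valuable. Budgeted and ellipsoidal support sets are the next cases to examine.

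\begin{thebibliography}{99}

\bibitem{B15}
S.~Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. In {\em Proceedings of STOC}, 2015.

\bibitem{BS03}
D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. {\em Mathematical Programming}, 98:49--71, 2003.

\bibitem{CFS26}
G.~Chen, S.~Fattahi, and S.~Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.

\bibitem{DV12}
S.~Dobzinski and J.~Vondr\'ak. From query complexity to computational complexity. In {\em Proceedings of STOC}, 2012.

\bibitem{KE18}
P.~M. Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. {\em Mathematical Programming}, 171:115--166, 2018.

\bibitem{GK23}
R.~Gao and A.~J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. {\em Mathematics of Operations Research}, 48:603--655, 2023.

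\bibitem{GS99}
V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. {\em IEEE Transactions on Information Theory}, 45:1757--1767, 1999.

\bibitem{I03}
H.~Ishikawa. Exact optimization for Markov random fields with convex priors. {\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 25:1333--1336, 2003.

\bibitem{JKZ23}
M.~Jackiewicz, A.~Kasperski, and P.~Zieli\'nski. Wasserstein robust combinatorial optimization problems. arXiv:2312.12769, 2023.

\bibitem{KKZ15}
A.~Kasperski, A.~Kurpisz, and P.~Zieli\'nski. Approximability of the robust representatives selection problem. {\em Operations Research Letters}, 43:16--19, 2015.

\bibitem{KWFH22}
H.~Kim, D.~Watel, A.~Faye, and C.~Hervet. On the complexity of the data-driven Wasserstein distributionally robust binary problem. Technical report hal-03595342, 2022.

\bibitem{LS19}
A.~Linhares and C.~Swamy. Approximation algorithms for distributionally robust stochastic optimization with black-box distributions. In {\em Proceedings of STOC}, 2019.

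\bibitem{MCW26}
L.~Meng, R.~Cory-Wright, and W.~Wiesemann. A shrinkage path heuristic for Wasserstein distributionally robust optimization. arXiv:2608.14336, 2026.

\bibitem{P81}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. {\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{P18}
M.~Poss. Robust combinatorial optimization with knapsack uncertainty. {\em Discrete Optimization}, 27:88--102, 2018.

\bibitem{RS10}
P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In {\em Proceedings of STOC}, 2010.

\bibitem{RST12}
P.~Raghavendra, D.~Steurer, and M.~Tulsiani. Reductions between expansion problems. In {\em Proceedings of CCC}, 2012. arXiv:1011.2586.

\bibitem{RU00}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. {\em The Journal of Risk}, 2:21--41, 2000.

\bibitem{S58}
M.~Sion. On general minimax theorems. {\em Pacific Journal of Mathematics}, 8:171--176, 1958.

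\bibitem{VBM26}
H.~Villuendas, M.~Besan\c{c}on, and J.~Malick. First-order methods for Wasserstein distributionally robust mixed-integer optimization. arXiv:2607.11460, 2026.

\bibitem{WYSZ19}
Z.~Wang, K.~You, S.~Song, and Y.~Zhang. Wasserstein distributionally robust shortest path problem. {\em European Journal of Operational Research}, 284:31--43, 2020.

\end{thebibliography}

\appendix

\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lemtail}]
Let $w\in\WW$ and let $\DD$ be feasible in~\eqref{Fw}. For each $i$, move mass $\alpha w_i\leq1/N$ from $\xh_i$ to $\xh_i+\DD_i$. The transport cost is at most $\alpha^{1/p}r=\epsilon$. The moved mass totals $\alpha$, and its average solution cost is $\E_w(\xh_i+\DD_i)^T\xx$. Hence $F(\xx)\geq F^p_w(\xx)$.

Conversely, let $\mathbb{P}\in\mathbb{B}_\epsilon$. There is a random pair $(I,\pmb{\xi})$ such that $I$ is uniform on $[N]$, $\pmb{\xi}$ has distribution $\mathbb{P}$, and $\|\pmb{\xi}-\xh_I\|_q$ has $L_p$-norm at most $\epsilon$. Choose $Z$ with $0\leq Z\leq1/\alpha$, $\E Z=1$ and $\cv^\alpha_{\mathbb{P}}[\pmb{\xi}^T\xx]=\E[Z\pmb{\xi}^T\xx]$. Put $w_i=\E[Z\mathbf{1}[I=i]]$, so that $w\in\WW$. Let $\pmb{\xi}_i=\E[Z\pmb{\xi}\mathbf{1}[I=i]]/w_i\in\Xi$ if $w_i>0$, and $\pmb{\xi}_i=\xh_i$ otherwise. For $p<\infty$, Jensen's inequality gives
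\[
\E_w\|\pmb{\xi}_i-\xh_i\|_q^p\leq\E\big[Z\|\pmb{\xi}-\xh_I\|_q^p\big]\leq\epsilon^p/\alpha=r^p.
\]
For $p=\infty$ it gives $\|\pmb{\xi}_i-\xh_i\|_q\leq\epsilon=r$. So $\DD_i=[\pmb{\xi}_i-\xh_i]_+$ is feasible in~\eqref{Fw}, and $\E[Z\pmb{\xi}^T\xx]=\E_w\pmb{\xi}_i^T\xx\leq F^p_w(\xx)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemscalar}]
All operations on vectors are componentwise. Write $v=\alpha w+(1-\alpha)w'$ for a probability vector $w'$. Let $\psi^*=1/\rho(\alpha,p,q)$, so that $\psi^*\leq\alpha$. Put $t(s)=1-\alpha+\alpha s$. Substituting $\pi=\alpha(1-s)$ in~\eqref{rho} gives
\begin{equation}\label{psis}
t(s)-s^{1/p}t(s)^{1/q'}\leq1-\psi^*\qquad\text{for all }s\in[0,1].
\end{equation}
If $\E_wD=0$, then $D'=0$ works, because $\E_v\xi\geq\alpha\E_w\xi$. Assume that $\E_wD>0$.

\emph{Leveling.} Choose $C\in(0,b]$ such that $D^*=\min\{b-\xi,C\}$ satisfies $\E_wD^*=\E_wD$. If $D_i^*<C$, then $D_i\leq D_i^*$. Hence, by convexity,
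\[
D^p-(D^*)^p\geq p(D^*)^{p-1}(D-D^*)\geq pC^{p-1}(D-D^*),
\]
and so $\|D^*\|_{p,w}\leq\|D\|_{p,w}$. Let $Y=D^*/C\in[0,1]^N$ and $\sigma=\E_wY^p\in(0,1]$. We will find $Y'$ such that
\begin{equation}\label{claim}
0\leq Y'\leq Y,\qquad\|Y'\|_{q,v}\leq\sigma^{1/p},\qquad\E_v(Y-Y')\leq1-\psi^*.
\end{equation}
Then $D'=CY'$ satisfies the required bounds on its components and its norm. Moreover, $\xi+D^*\geq C$ in every component. So $U=\E_w(\xi+D)=\E_w(\xi+D^*)$ is at least $C$, and
\[
\E_v(\xi+D')\geq\alpha U+(1-\alpha)C-(1-\psi^*)C=\alpha U-(\alpha-\psi^*)C\geq\psi^*U.
\]
It therefore remains to prove~\eqref{claim}.

\emph{Truncation.} If $\|Y\|_{q,v}\leq\sigma^{1/p}$, take $Y'=Y$. Otherwise let $Y'=\min\{Y,c\}$, where $c\in(0,1)$ is chosen so that $\|Y'\|_{q,v}=\sigma^{1/p}$. Put $y=(Y'/c)^{q-1}$ if $q<\infty$, and $y=\mathbf{1}[Y\geq c]$ if $q=\infty$. Let $T=\E_vy^{q'}\leq1$. We need three facts.
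\begin{itemize}
\item We have $y\in[0,1]^N$, and $y_i=1$ whenever $Y_i>Y_i'$.
\item We have $\E_v[yY']=cT=\sigma^{1/p}T^{1/q'}$, because $\sigma^{1/p}=cT^{1/q}$.
\item We have $yY\leq y^{q'}$. This is clear if $y_i\in\{0,1\}$. Otherwise $Y_i=Y_i'$ and $y_iY_i=cy_i^{q'}$.
\end{itemize}
By the first two facts,
\begin{equation}\label{loss}
\E_v(Y-Y')=\E_v[y(Y-Y')]=\E_v[yY]-\sigma^{1/p}T^{1/q'}.
\end{equation}

\emph{Case 1: $T\leq t(\sigma)$.} The third fact gives $\E_v[yY]\leq T$. Also $t(\sigma)^{1/q}\geq\sigma^{1/q}\geq\sigma^{1/p}$. So~\eqref{loss} is at most
\[
T^{1/q'}\big(T^{1/q}-\sigma^{1/p}\big)\leq t(\sigma)^{1/q'}\big(t(\sigma)^{1/q}-\sigma^{1/p}\big)\leq1-\psi^*,
\]
where the last step is~\eqref{psis}.

\emph{Case 2: $T>t(\sigma)$.} Then $T=t(s)$ for some $s\in(\sigma,1]$. Let $\tau=\E_wy^{q'}$. Since $T\leq\alpha\tau+1-\alpha$, we have $\tau\geq s$. H\"older's inequality, together with $p'\geq q'$ and $y\leq1$, gives $\E_w[yY]\leq\sigma^{1/p}\tau^{1/p'}$. The third fact gives $(1-\alpha)\E_{w'}[yY]\leq T-\alpha\tau$. The function $\tau\mapsto\sigma^{1/p}\tau^{1/p'}-\tau$ is decreasing for $\tau\geq\sigma$. Hence, with $\omega=(\sigma/s)^{1/p}\in(0,1)$,
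\[
\E_v[yY]\leq T+\alpha\big(\sigma^{1/p}\tau^{1/p'}-\tau\big)\leq T+\alpha\big(\sigma^{1/p}s^{1/p'}-s\big)=1-\alpha+\omega\alpha s.
\]
So~\eqref{loss} is at most
\[
1-\alpha+\omega\alpha s-\omega s^{1/p}t(s)^{1/q'}=(1-\omega)(1-\alpha)+\omega\big(t(s)-s^{1/p}t(s)^{1/q'}\big)\leq1-\psi^*,
\]
by $\psi^*\leq\alpha$ and~\eqref{psis}. This proves~\eqref{claim}.
\end{proof}

\end{document}
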